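# THE PRICE OF A NORMAL LIMIT IN ESTIMATING THE ENDPOINT OF A DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that the tail of a distribution behaves like $c(\theta-x)^\alpha$ near its right endpoint $\theta$, with $0<\alpha<2$. The known estimators of $\theta$ that converge at the rate $n^{-1/\alpha}$ have non-normal limits, and those with normal limits are slower. We determine the exact trade-off. Compare the law of the error with a normal law of standard deviation $(cn)^{-1/\alpha}k^{1/\alpha-1/2}$, where $k\to\infty$. For $k=o(n)$, no estimator has a locally uniform Kolmogorov distance smaller than $\exp[-\{K_\alpha+o(1)\}k]$, even in a smooth location family of known shape. For $k=o(\log n)$, and under a second order condition on the density, a randomized estimator attains this bound in total variation without knowing $\alpha$ or $c$. The constant is $K_\alpha=\Gamma(2-\alpha)^{2/(2-\alpha)}(\alpha^2/2)^{\alpha/(2-\alpha)}$ if $1\le\alpha<2$. It is the minimum of an explicit function of one variable if $\alpha<1$.

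*Key words and phrases:* Abel equation, Berry–Esseen bound, deficiency, endpoint, irregular case, lower bound.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a distribution function $F$ with
$$1-F(x)=c(\theta-x)^\alpha\{1+o(1)\}\quad\text{as }x\uparrow\theta, \tag{1.1}$$
where $c,\alpha>0$. We study estimation of the endpoint $\theta$ in the irregular case $\alpha<2$, where the rate $n^{-1/\alpha}$ of the sample maximum is the best possible.

The available estimators fall into two groups. Likelihood methods keep the rate $n^{-1/\alpha}$ and have non-normal limits; see Woodroofe (1974), Hall (1982) and Smith (1985). The penalized likelihood estimator of Wang, Peng, Qi and Xu (2019) does so for every $\alpha<2$ without knowledge of $\alpha$. The estimators of Dekkers, Einmahl and de Haan (1989), Girard, Guillou and Stupfler (2012a,b) and Fraga Alves, Neves and Rosário (2017) are asymptotically normal, but slower.

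Wang et al. (2019, Section 1) attribute the slower rate of the estimators of Girard et al. to their normal limit. They add that those estimators may be regarded as essentially optimal, because the factor lost can diverge arbitrarily slowly. This leaves open how accurate the normal approximation can be when only a given factor is lost. We write the standard deviation of the approximating normal law as
$$\sigma_n=(cn)^{-1/\alpha}k^{1/\alpha-1/2},\qquad k=k_n\to\infty. \tag{1.2}$$
This is the usual normalization for a statistic based on $k$ upper order statistics. Here $k$ only measures the loss of rate, and estimators may use the whole sample.

We show that the smallest locally uniform error of normal approximation is $\exp[-\{K_\alpha+o(1)\}k]$, and we find $K_\alpha$ for every $\alpha\in(0,2)$. The lower bound holds in smooth location families for $k=o(n)$. It is attained by a randomized estimator in the limiting Poisson model. It is also attained in samples with unknown $\alpha$ and $c$, provided that $k=o(\log n)$ and the density satisfies a second order condition.

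The Poisson model goes back to Ibragimov and Has'minskii (1981, Chapter VI); see also Janssen and Reiss (1988). Their Hellinger distance calculations and the usual two-point argument would give a lower bound $e^{-Ck}$ with some constant $C$. For $\alpha=1$ the limit is an exponential shift. The problem is then an elementary deconvolution, related to the theorem of Cramér (1936) and to Torgersen (1972). Gupta, Lee, Price and Valiant (2022) obtain tail bounds of Gaussian type for general location families by smoothing. Such bounds control the tails of the error from above, whereas we need to match its whole law. We know of no earlier result giving the constant, or an exponentially accurate estimator, for $\alpha\ne1$.

Section 2 states the results and describes the estimator. Section 3 discusses their scope, and Section 4 contains the proofs.

## 2. Methodologies and Main Results

Throughout, $0<\alpha<2$, and estimators may use auxiliary randomization. For $t(\alpha-1)<\alpha$, put
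$$\Lambda(t)=-t\,\Gamma(2-\alpha)\,\frac{\Gamma(\alpha-t(\alpha-1))}{\Gamma(1-t(\alpha-1))}.$$
When $\alpha<1$, let $t_0=-\alpha/(1-\alpha)$ and, for $t_0<t\le1$, let
$$z_1(t)=-\operatorname{sgn}(t)\,[2\{t\Lambda'(t)-\Lambda(t)\}]^{1/2},\qquad z_2(t)=[2\{(t-1)\Lambda'(t)-\Lambda(t)\}]^{1/2}.$$
Define $K_\alpha=x_\alpha^2/2$, where
$$x_\alpha=\begin{cases}\{2\Gamma(2-\alpha)(\alpha/2)^\alpha\}^{1/(2-\alpha)},&1\le\alpha<2,\\[4pt] \displaystyle\min_{t_0<t\le1}z_2(t)\{z_2(t)-z_1(t)\}^{\alpha/(2-\alpha)},&0<\alpha<1.\end{cases} \tag{2.1}$$
For example, $K_1=1/2$ and $K_{3/2}=(27\pi/16)^2/2$.

### 2.1. A lower bound for all estimators

Suppose that only $\theta$ is unknown, and that $\theta-X_1$ has density
$$f(y)=y^{\alpha-1}g(y),\quad y>0, \tag{2.2}$$
where $g$ is positive and bounded on $[0,\infty)$, and $\log g$ has bounded first and second derivatives. Then (1.1) holds with $c=g(0)/\alpha$. The reverse Gamma distributions are examples. With $\Phi$ the standard normal distribution function, set
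$$\Delta_n(T,\theta)=\sup_x|P_\theta(T-\theta\le\sigma_nx)-\Phi(x)|.$$

**Theorem 1.** *Assume (2.2), $k\to\infty$ and $k/n\to0$. There is $M=M(\alpha,c)$ such that, for every $\theta_0$ and every sequence of estimators $T_n$,*
$$\liminf_{n\to\infty}\frac1k\log\sup_{|\theta-\theta_0|\le M(k/n)^{1/\alpha}}\Delta_n(T_n,\theta)\ge-K_\alpha .$$

**Remark 1.** (**a**) A nonrandom centering does not help, since it can be absorbed into $T_n$.

(**b**) If $k$ stays bounded, $\Delta_n$ cannot tend to zero uniformly on all neighborhoods of radius $O(n^{-1/\alpha})$. Otherwise, add independent normal noise so that $k$ diverges sufficiently slowly. This does not increase $\Delta_n$, and Theorem 1 is contradicted.

### 2.2. Estimating $\theta$ with known $\alpha$

In the limit model for the largest observations, one sees the points $\theta-Y_j$, where $Y_1<Y_2<\cdots$ form a Poisson process with intensity $\alpha y^{\alpha-1}$ on $(0,\infty)$. Write
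$$s=k^{1/\alpha-1/2},\qquad u=k^{1/\alpha},\qquad\text{so that }u^\alpha=u^2/s^2=k.$$

**Theorem 2.** *In the Poisson model, let $d$ be either the Kolmogorov or the total variation distance. Then*
$$\lim_{k\to\infty}\frac1k\log\inf_T\sup_\theta d\{\mathcal L_\theta(T-\theta),N(0,s^2)\}=-K_\alpha .$$
*The limit is attained by randomized location equivariant estimators.*

The estimator adds to the largest point a random amount whose law depends on the gaps between the points. For $\alpha\neq1$, some rare patterns of gaps locate $\theta$ unusually well. We spend them on the far tail of the normal curve, where the error has to be placed most precisely. Most of the probability goes to a preliminary estimator with thin tails, perturbed by bounded noise. An integral equation balances the two parts.

### 2.3. Estimating $\theta$ with unknown $\alpha$ and $c$

Assume now only that $F$ has right endpoint $\theta$, is absolutely continuous near $\theta$, and satisfies
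$$F'(\theta-y)=c\alpha y^{\alpha-1}\{1+O(y^\beta)\}\quad\text{as }y\downarrow0,\text{ for some }\beta>0. \tag{2.3}$$

**Theorem 3.** *Let $k\to\infty$ with $k=o(\log n)$. There are randomized location equivariant estimators $T_n$, depending only on the sample and $k$, such that for every $F$ satisfying (2.3) with $0<\alpha<2$,*
$$d_{TV}\{\mathcal L(T_n-\theta),N(0,\sigma_n^2)\}\le\exp[-\{K_\alpha-o(1)\}k].$$

**Remark 2.** (**a**) Condition (2.2) implies (2.3). Hence Theorem 3 is sharp, and ignorance of $\alpha$, $c$ and $\beta$ does not change the constant.

(**b**) Let $\varepsilon_n\to0$ with $\varepsilon_n=n^{-o(1)}$. The factor that must be lost against $(cn)^{-1/\alpha}$ to reach accuracy $\varepsilon_n$ is asymptotic to $\{\log(1/\varepsilon_n)/K_\alpha\}^{1/\alpha-1/2}$. For $1\le\alpha<2$, this equals
$$\frac{\sqrt2}{\alpha\,\Gamma(2-\alpha)^{1/\alpha}}\Big(\log\frac1{\varepsilon_n}\Big)^{1/\alpha-1/2}.$$

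## 3. Further Discussions

For total variation, the quantity in Theorem 2 is, up to normalization, the deficiency (Le Cam (1964)) of the Poisson model with respect to the Gaussian shift $N(\theta,s^2)$.

Two obstructions determine it. The first is that the tails of the error must be thin enough. This concerns the two error probabilities of a test, and corresponds to $0\le t\le1$ in $\Lambda(t)$. The second is that, having reached the height of the normal tail, the tail of the error must fall as steeply as the normal tail does. This concerns two small probabilities of the same event, and corresponds to $t<0$. These are the regimes of Hoeffding (1965) and Han and Kobayashi (1989) in testing theory. For $\alpha\ge1$ the second obstruction decides the constant. For $\alpha<1$ both enter (2.1).

Our estimator is designed to show what is possible, and we make no claim about its behavior in small samples. The results concern the nonrandom normalization (1.2). We have not shown that Theorem 1 is attained when $k$ is of order $\log n$ or larger.

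## 4. Proofs of Theorems 1, 2 and 3

### 4.1. Some notation and lemmas

In the Poisson model write $Y=Y_1$, $X_{\max}=\theta-Y$ and $D=\{Y_j-Y:j\ge2\}$. The data are $(X_{\max},D)$. Let $\Pi$ be the law of a Poisson process with intensity $\alpha x^{\alpha-1}$ on $(0,\infty)$, and put
$$H(y)=H_D(y)=\lim_{M\to\infty}\Big\{\alpha yM^{\alpha-1}-(\alpha-1)\sum_{x\in D,\,x\le M}\log(1+y/x)\Big\}.$$
Since $\alpha<2$, martingale convergence shows that $H$ exists on $[0,\infty)$ almost surely, and $H''(y)=(\alpha-1)\sum_{x\in D}(x+y)^{-2}$. In particular, $H'$ is monotone and $|H''(y)|\le|H''(0)|$.

Given $Y=y$, the process $D$ is Poisson with intensity $\alpha(x+y)^{\alpha-1}$. The two intensities are at finite Hellinger distance, and the density with respect to $\Pi$ is $\exp\{y^\alpha-H(y)\}$. Hence $(Y,D)$ has the law
$$p_D(y)\,dy\,\Pi(dD),\qquad p_D(y)=\alpha y^{\alpha-1}e^{-H_D(y)}. \tag{4.1}$$

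**Lemma 1.** *Let $h>0$ and $t(\alpha-1)<\alpha$.*

*(i) In the Poisson model,*
$$E\Big[\Big\{\frac{p_D(Y+h)}{p_D(Y)}\Big\}^t\Big]=E\Big[\Big\{\frac{p_D(Y-h)}{p_D(Y)}\Big\}^{1-t};\,Y>h\Big]=e^{\Lambda(t)h^\alpha}.$$

*(ii) Under the assumptions of Theorem 1, the likelihood ratio $L$ of $\theta_0+h\sigma_n\sqrt k$ to $\theta_0$ satisfies $k^{-1}\log E_{\theta_0}L^t\to\Lambda(t)h^\alpha$.*

*Proof.* Put $b=t(\alpha-1)$. For $\alpha\ne1$, the substitution $z=1/y$, integration by parts and the beta integral give
$$\Lambda(t)=\int_0^\infty\{(1+1/y)^b-1-1_{\{\alpha>1\}}b/y\}\,\alpha y^{\alpha-1}dy. \tag{4.2}$$
The first ratio in (i) equals $\lim_Me^{-\alpha hM^{\alpha-1}}\prod_{Y_j\le M}(1+h/Y_j)^{\alpha-1}$, so its moments follow from Campbell's formula. For $\alpha=1$ it equals $e^{-h}$, and $\Lambda(t)=-t$. The two expectations agree by a shift of $y$ in (4.1).

For (ii), let $\epsilon=h(k/cn)^{1/\alpha}$ and let $Z$ have density $f$. Then
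$$\{f(Z+\epsilon)/f(Z)\}^t=(1+\epsilon/Z)^b\{1+t\epsilon(\log g)'(Z)+O(\epsilon^2)\}.$$
For $\alpha\ge1$, the terms linear in $\epsilon$ have mean $t\epsilon\int f'$, which is $0$ if $\alpha>1$ and $-tc\epsilon$ if $\alpha=1$. For $\alpha<1$, the second factor is $1+o(\epsilon^\alpha)$. Rescaling $Z$ by $\epsilon$ and using (4.2) and dominated convergence, we find in each case that the expectation is $1+c\Lambda(t)\epsilon^\alpha+o(\epsilon^\alpha)$. Take the $n$th power. □

For $\alpha<1$, the function $\Lambda$ is strictly convex and strictly decreasing by (4.2). It has $\Lambda(0)=0$, $\Lambda(1)=-1$ and a simple pole at $t_0$. Thus $z_2>|z_1|$, and $z_1$ decreases continuously from $+\infty$, with $z_1(0)=0$. Also $z_2^2/z_1^2\to1/\alpha$ as $t\downarrow t_0$. Therefore the minimum in (2.1) is attained, is positive, and is continuous in $\alpha$. The definitions give
$$(1-t)z_1^2/2+tz_2^2/2=-\Lambda(t),\qquad z_2^2/2-z_1^2/2=-\Lambda'(t), \tag{4.3}$$
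and, for $h>0$,
$$h\ge(z_2-z_1)h^{\alpha/2}\ \Longrightarrow\ z_2h^{\alpha/2}\ge x_\alpha. \tag{4.4}$$
The same implication holds with both inequalities strict.

**Lemma 2.** *Let $\alpha\ne1$, $0<x_1\le x_\alpha$, $h>0$ and $r,r'\in[0,x_1]$. If*
$$(1-t)r^2/2+tr'^2/2\ge-\Lambda(t)h^\alpha\quad\text{for all }t\in[0,1], \tag{4.5}$$
*then $h\le(x_1/x_\alpha)^{2/\alpha-1}(r+r')$.*

*Proof.* Condition (4.5) is preserved when $r,r'$ are multiplied by $\lambda$ and $h$ by $\lambda^{2/\alpha}$, so we may take $x_1=x_\alpha$. By a limiting argument we may also take $r,r'>0$.

Let $\alpha>1$ and $p=\alpha-1$. Wendel's (1948) inequality states that $\Gamma(x+p)/\Gamma(x)\ge x(x+p)^{p-1}$ for $x>0$ and $0<p<1$. Apply it with $x=1-tp\ge(1-t)^p$. Since $2^\alpha\ge\alpha^2$,
$$-\Lambda(t)\ge\Gamma(2-\alpha)\alpha^{\alpha-2}\,t(1-t)^p\ge\tfrac12x_\alpha^{2-\alpha}\,t(1-t)^p.$$
Taking $t=r/(r+r')$ in (4.5) gives $\{h/(r+r')\}^\alpha\le(r'/x_\alpha)^{2-\alpha}\le1$.

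Let $\alpha<1$. Choose $t\in(0,1]$ with $|z_1(t)|h^{\alpha/2}=r$, or $t=1$ if there is none. In both cases $|z_1|h^{\alpha/2}\le r$, and (4.3) and (4.5) give $z_2h^{\alpha/2}\le r'$. If $h>r+r'$, then (4.4) yields $r'>x_\alpha$, a contradiction. □

Let $\xi$ be standard exponential, and define
$$m_a(y)=\alpha\Gamma(2-\alpha)\,E(a+y\xi)^{\alpha-1}.$$

**Lemma 3.** *Let $1<\alpha<2$, $v\ge0$ and $\Gamma(2-\alpha)a^\alpha\ge v^2/(2s^2)$. Then*
$$\int_0^ym_a\ge(vy+y^2/2)/s^2\qquad\text{for }0\le y\le x_\alpha u-v.$$

*Proof.* Write $v=x_\alpha ux$, $y=x_\alpha uh$, $p=\alpha-1$ and $b=2/\alpha$. The hypothesis reads $a\ge x_\alpha ux^b/b$. Let $\zeta$ be the product of $\xi$ and an independent uniform variable on $(0,1)$. By (2.1), it suffices to prove
$$E(x^b+bh\zeta)^p\ge x+h/2,\qquad0\le h\le1-x.$$
The left side is concave in $h$, and the inequality holds at $h=0$ because $bp<1$. So let $h=1-x>0$.

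Put $Z=x^b+bh\zeta$, $Z_0=x+h\zeta$ and $e(h)=E(Z_0\log Z_0)$. Concavity of the logarithm gives
$$Z_0\log(Z/Z_0)\ge(b-1)x\log x+h\zeta\log b.$$
Since $E\zeta=1/2$ and $\log b\ge2(b-1)/3$,
$$E\{Z_0\log(Z^p/Z_0)\}\ge(2-\alpha)\Big\{\frac p\alpha\Big(x\log x+\frac h3\Big)-e(h)\Big\}. \tag{4.6}$$

We bound $e(h)$ in two ways. First, $Z_0=1+h(\zeta-1)$, so $e$ is convex. Also $e(0)=0$ and $e(1)=(1-2\gamma)/4<0$, where $\gamma$ is Euler's constant. Hence $e(h)\le0$. Second, $(z\log z-z+1)/(z-1)^2$ is decreasing in $z$, $Z_0\ge x$, and $E(\zeta-1)^2=2/3$. Hence
$$e(h)\le-h/2+\tfrac23(x\log x+h)\le\tfrac12(x\log x+h/3).$$
As $0<p/\alpha<1/2$, the two bounds show that (4.6) is nonnegative. Jensen's inequality under the law $Z_0\,dP/EZ_0$ now gives $EZ^p\ge EZ_0=x+h/2$. □

The next lemma supplies the preliminary estimator. It combines confidence bounds of different levels, an idea used for means by Devroye, Lerasle, Lugosi and Oliveira (2016).

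**Lemma 4.** *Let $\alpha\ne1$ and $0<x_0<x_\alpha$. There are $c_1,C>0$ and equivariant estimators $T_0$ such that, for large $k$, the error $W_0=\theta-T_0$ satisfies*
$$P(W_0\ne Y)\le e^{-c_1k},\qquad P(|W_0|>w)\le Cu\,e^{-(1+c_1)w^2/(2s^2)}\quad(0\le w\le x_0u).$$

*Proof.* Fix $x_1\in(x_0,x_\alpha)$, put $\kappa=(x_1/x_\alpha)^{2/\alpha-1}$, and fix $\kappa'\in(\kappa,1)$. Below, $h$ runs over the integers from $1$ to $\lceil(kx_1^2/2)^{1/\alpha}\rceil+1$. Define $R(y)\ge0$ and $R^+\ge0$ by
$$\frac k2R(y)^2=\max_{h<y}\sup_{0\le t\le1}\Big\{(1-t)\log\frac{p_D(y-h)}{p_D(y)}-\Lambda(t)h^\alpha\Big\},$$
$$\frac k2(R^+)^2=\max_h\sup_{0\le t\le1}\{tM_h-\Lambda(t)h^\alpha\},\qquad M_h=\sup_{0\le x\le1}\log\frac{p_D(Y+x+h)}{p_D(Y+x)},$$
where an empty maximum is zero. Set
$$T_0=X_{\max}+\big[\sup\{y-2-\kappa'uR(y):y>0,\ R(y)\le x_1\}\big]_+ .$$

We first claim that $Ee^{tM_h}\le e^{1+\Lambda(t)h^\alpha}$ for $0\le t\le1$. If $\alpha>1$, then $\log p_D$ is concave, the supremum in $M_h$ is at $x=0$, and Lemma 1 applies. If $\alpha<1$, the supremum is at $x=1$, and
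$$\log Ee^{tM_h}=-\int_0^\infty\Big\{1-\Big(1+\frac h{y+1}\Big)^{t(\alpha-1)}\Big\}\alpha y^{\alpha-1}dy.$$
The claim follows from $y^{\alpha-1}\ge(y+1)^{\alpha-1}$ and (4.2).

For fixed $h$, the events that the expressions indexed by $t$ exceed a given level are nested. Markov's inequality, Lemma 1 and a union bound over $h$ therefore give
$$P\{R(Y)>r\}+P(R^+>r)\le Cue^{-kr^2/2}. \tag{4.7}$$

Suppose $R(y)\le x_1$. Taking $t=1$ shows that $y$ does not exceed the largest $h$, and that $kR(y)^2/2\ge(y-1)_+^\alpha$. If $y\ge Y+1$, take $h=\lfloor y-Y\rfloor$. Then $\log\{p_D(y)/p_D(y-h)\}\le M_h$, so (4.5) holds for $(R^+,R(y),h/u)$. By Lemma 2, on the event $R^+\le x_1$,
$$y-Y\le1+\kappa u\{R^++R(y)\}. \tag{4.8}$$
This is also true if $y<Y+1$.

Consequently $-\kappa uR^+\le W_0\le2+\kappa'uR(Y)$ whenever $R^+,R(Y)\le x_1$. With (4.7), this proves the tail bound.

Finally, if $T_0\ne X_{\max}$, some $y$ with $R(y)\le x_1$ has $y-2>\kappa'uR(y)$. Then $kR(y)^2/2>\{\kappa'uR(y)\}^\alpha$, so $R(y)$ is bounded below by a positive constant. By (4.8), so is $Y/u+R^+$. This event has exponentially small probability in $k$, by (4.7) and $P(Y>y)=e^{-y^\alpha}$. □

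The last lemma shows that informative patterns of gaps occur often enough.

**Lemma 5.** *Let $\alpha\ne1$ and $0<x_0<x_\alpha$. There is $c_0>0$ such that, for every sufficiently small $\eta>0$, the following holds with some $C=C(\eta)$ for all large $k$. There is a nondecreasing Lipschitz function $A$ on $(-\infty,x_0u]$ with*
$$1/C\le A(v)\le C(1+|v|/s),\qquad|A'|\le C/s,\qquad A(v)\ge(1+c_0)v/s^2,$$
*and $\Pi(\Omega_v)\ge C^{-1}\exp\{-(1-c_0)v^2/(2s^2)\}$ for all $v\le x_0u$. Here $\Omega_v$ is the set of $D$ for which*

*(a) $|H'(0)-A(v)|\le\eta A(v)$ and $|H''(0)|\le\eta A(v)^2$;*

*(b) $H$ is increasing, and $H(y)\ge c_0[\{A(v)y\}^{\alpha\wedge1}-1]$ for $y\ge0$;*

*(c) $H(y)\ge(1+c_0)(vy+y^2/2)/s^2$ for $0\le y\le x_0u-v$.*

*Proof.* For $v<0$ take $A(v)=A(0)$. Then $\Omega_v\supset\Omega_0$, because $vy+y^2/2\le(v+y)_+^2/2$. So assume $v\ge0$.

The Poisson law $Q$ with intensity $\psi(x)\alpha x^{\alpha-1}$ has relative entropy $I(\psi)=\int(\psi\log\psi-\psi+1)\alpha x^{\alpha-1}dx$ with respect to $\Pi$. For every event $\Omega$,
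$$Q(\Omega)\log\{1/\Pi(\Omega)\}\le I(\psi)+\log2. \tag{4.9}$$

Let $Q_a$ correspond to $\psi(x)=e^{-a/x}$, for which $I(\psi)=\Gamma(2-\alpha)a^\alpha$. Using $1/(x+y)=x^{-1}Ee^{-y\xi/x}$, we find that under $Q_a$
$$EH'(y)=m_a(y)\asymp(a+y)^{\alpha-1},\quad \operatorname{Var}H'(y)=O\{(a+y)^{\alpha-2}\},\quad E|H''(0)|=O(a^{\alpha-2}).$$
Also $(\log m_a)'(y)=O\{1/(a+y)\}$. Apply Chebyshev's inequality on a fine geometric grid of values of $a+y$, and use monotonicity of $H'$ between grid points. With $Q_a$-probability tending to one as $a\to\infty$,
$$\sup_{y\ge0}|H'(y)/m_a(y)-1|\le\eta/2,\qquad|H''(0)|\le\eta\,m_a(0)^2/2. \tag{4.10}$$
Fix $a_0\ge1$ such that this probability is at least $1-\eta/2$ for $a\ge a_0$.

On (4.10), condition (b) holds with $A=m_a(0)$ and a constant depending only on $\alpha$. For $\alpha>1$ this follows from $m_a(y)\ge m_a(0)$. For $\alpha<1$ it follows from $m_a(y)\ge\alpha\Gamma(2-\alpha)(a+y)^{\alpha-1}$ and $m_a(0)\le1$.

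**Case 1:** $\alpha>1$. Fix $\lambda<1$ with $\lambda^{4/(2-\alpha)}x_\alpha>x_0$. Set
$$a=\max\Big[a_0,\Big\{\frac{\lambda^2v^2}{2s^2\Gamma(2-\alpha)}\Big\}^{1/\alpha}\Big],\qquad A(v)=m_a(0).$$
Lemma 3, with $(\lambda^2s,\lambda^3v)$ in place of $(s,v)$, gives $\int_0^ym_a\ge(vy+y^2/2)/(\lambda s^2)$ on an interval extending beyond $x_0u-v$. Letting $y\downarrow0$ gives $A(v)\ge v/(\lambda s^2)$. The other properties of $A$ hold because $2(\alpha-1)/\alpha<1$. For small $c_0$ and $\eta$, (4.10) implies (a)–(c), and (4.9) gives the probability bound.

**Case 2:** $\alpha<1$. Take $A\equiv m_{a_0}(0)$, which has the required properties because $u/s^2\to0$. Fix $x_1\in(x_0,x_\alpha)$, and write $x=v/u$ and $h=x_1-x$.

If $t\le0$ solves $z_1(t)h^{\alpha/2}=x$, then $z_2(t)h^{\alpha/2}>x_1$, since otherwise (4.4) would give $x_\alpha\le x_1$. By (4.3), $-\Lambda'(t)h^\alpha>xh+h^2/2$. By continuity and compactness, there are $\lambda<1$ and $c_0>0$ such that, for every $x\in[0,x_0]$, the solution of $z_1(t)h^{\alpha/2}=\lambda x$ satisfies
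$$-\Lambda'(t)h^\alpha\ge(1+2c_0)(xh+h^2/2).$$
With this $t$ and a small fixed $\epsilon>0$, take
$$\psi(y)=e^{-a_0/y}+\{(1+hu/y)^{t(\alpha-1)}-1\}1_{\{y>\epsilon u\}}.$$
This function lies between $e^{-a_0/y}$ and $(1+hu/y)^{t(\alpha-1)}$. The latter has entropy $kh^\alpha z_1(t)^2/2$, so convexity gives
$$I(\psi)\le\Gamma(2-\alpha)a_0^\alpha+\lambda^2v^2/(2s^2).$$

Under $Q$, the process $D$ is a $Q_{a_0}$ process with independent points added. These add an increasing function to $H$, and change $H'(0)$ and $H''(0)$ by $O_p(u^{\alpha-1})=o_p(1)$. So (a) and (b) hold with probability at least $1-\eta/2-o(1)$.

The variance of $H(hu)/k$ is $O(1/k)$. By (4.2), its mean tends to $-\Lambda'(t)h^\alpha$ as $k\to\infty$ and then $\epsilon\to0$. These estimates are uniform in $x\in[0,x_0]$. Hence the inequality in (c) holds at $y=hu$ with probability tending to one. As $H$ is concave and $H(0)=0$, it then holds on $[0,hu]$. Apply (4.9), decreasing $c_0$ if necessary. □

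### 4.2. Proof of Theorem 1

Let $P_h$ be the law of the data when $\theta=\theta_0+h\sigma_n\sqrt k$, and choose $M$ to cover $0\le h\le2x_\alpha+1$. Put $\tau=(T_n-\theta_0)/(\sigma_n\sqrt k)$.

If the theorem fails, then along a subsequence the supremum is at most $e^{-kx_0^2/2}$ for some $x_0>x_\alpha$. For $0<x<x_0$, both $P_h(\tau-h\le-x)$ and $P_h(\tau-h>x)$ then equal $\exp\{-kx^2/2+o(k)\}$.

For $t<0$ and an event $S$, Jensen's inequality conditional on $S$ gives $E_0L^t\ge P_0(S)^{1-t}P_h(S)^t$. Take $S=\{\tau\le-x\}$ and use Lemma 1. For $h$ in the above range, $0<x<x+h<x_0$, and negative $t$ in the domain of $\Lambda$,
$$(1-t)x^2/2+t(x+h)^2/2\ge-\Lambda(t)h^\alpha. \tag{4.11}$$

**Case 1:** $\alpha\ge1$. Fix $x\in(x_\alpha,x_0)$. If $\alpha=1$, letting $t\to-\infty$ gives $x+h/2\le1=x_\alpha$, a contradiction. If $\alpha>1$, take $t=-\alpha x/\{2(\alpha-1)h\}$ and let $h\downarrow0$. Then $\Lambda(t)h^\alpha\to\Gamma(2-\alpha)(\alpha x/2)^\alpha/(\alpha-1)$, and (4.11) becomes
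$$x^2/2\le\Gamma(2-\alpha)(\alpha x/2)^\alpha.$$
This says that $x\le x_\alpha$, again a contradiction.

**Case 2:** $\alpha<1$. Let $t$ attain the minimum in (2.1), and take $h$ slightly larger than $(z_2-z_1)^{2/(2-\alpha)}$. The numbers $y_i=z_i(t)h^{\alpha/2}$ then satisfy
$$|y_1|<y_2<y_1+h<x_0.$$
If $t<0$, then (4.11) with $x=y_1$, together with (4.3), gives $y_1+h\le y_2$, which is false.

If $t\ge0$, let $dQ=L^t\,dP_0/E_0L^t$. Lemma 1, applied at points near $t$, shows that $k^{-1}\log L\to\Lambda'(t)h^\alpha$ in $Q$-probability. Hence any events $S$ with $Q(S)\ge1/2$ satisfy
$$P_0(S)\ge e^{-ky_1^2/2-o(k)},\qquad P_h(S)\ge e^{-ky_2^2/2-o(k)}.$$
Choose $z$ slightly larger than $|y_1|$, so that $y_2<h-z<x_0$. The event $\{\tau>z\}$ violates the first bound, and its complement violates the second. One of them has $Q$-probability at least $1/2$, which is the desired contradiction. □

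### 4.3. Proof of Theorem 2

The lower bound follows from the preceding proof, with $s$ in place of $\sigma_n$ and Lemma 1(i) in place of Lemma 1(ii).

For the upper bound, we construct $T=X_{\max}-V$, where $V$ is drawn from a law depending only on $D$. The error is $W=\theta-T=Y+V$. Let $\phi_s$ be the $N(0,s^2)$ density.

If $\alpha=1$, the standard exponential density convolved with $\phi_s+\phi_s'$ equals $\phi_s$. The negative part of $\phi_s+\phi_s'$ has mass at most $\phi_s(s^2)=O(e^{-k/2})$. It suffices to give $V$ the density proportional to $(\phi_s+\phi_s')_+$.

Now let $\alpha\ne1$ and $0<x_0<x_\alpha$. We use Lemmas 4 and 5. The order of choices is $x_0$, then $\eta$, then a function $\chi$; finally $k\to\infty$.

*Step 1. The estimator.* Let $\chi:\mathbb R\to(0,1]$ be smooth, not identically one, and equal to one outside some interval $[-M,M]$. Define a probability density $q$ by
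$$\phi_s(w)=\chi(w/s)\phi_s(w)+(1-\pi_0)q(w),\qquad\pi_0=\int\chi\phi_1 .$$
For a function $\nu$ on $J=(-\infty,x_0u]$, put
$$f_\nu(D)=\int_J\nu(v)\frac{1_{\Omega_v}(D)}{\Pi(\Omega_v)}\,dv.$$
Suppose that $\nu\ge0$ and $f_\nu\le1$. Given $D$, draw $V$ from the subprobability density in this integral. With the remaining probability $1-f_\nu(D)$, let $T$ be $T_0$ minus an independent variable with density $q$. By (4.1), the density of $W$ is
$$\mathcal K\nu(w)+E[\{1-f_\nu(D)\}q(w-W_0)], \tag{4.12}$$
where
$$\mathcal K\nu(w)=\int_{v\in J,\,v<w}\nu(v)\,E_\Pi\{p_D(w-v)\mid\Omega_v\}\,dv.$$

Define $U(w)=\int_0^wA$ and $e^{\Theta(w)}=e^{U(w)}\chi(w/s)\phi_s(w)$. Put $c_2=c_0/(1+c_0)$. For large $k$, Lemma 5 gives on $J$
$$c_2A(w)/2\le\Theta'(w)\le C(1+|w|/s),\qquad\Theta''=O(1/s), \tag{4.13}$$
where $C$ does not depend on $\chi$. We work with $N=e^U\nu$ and the norm
$$\|N\|=\sup_J|N|/\{(\Theta')^\alpha e^\Theta\}.$$
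By Lemma 5, $|f_\nu|\le C\|N\|\int(1+|z|)^2\chi(z)e^{-c_0z^2/2}dz$. Choose $\chi$ so that
$$|f_\nu|\le\|N\|/4. \tag{4.14}$$

*Step 2. Inverting $\mathcal K$.* We use the classical reduction of an Abel equation to an equation of the second kind; see Gorenflo and Vessella (1991). Write
$$\mathcal I^bG(w)=\frac1{\Gamma(b)}\int_0^\infty y^{b-1}G(w-y)\,dy,\qquad g_v(y)=E_\Pi\{e^{U(v+y)-U(v)-H(y)}\mid\Omega_v\}.$$
Let $B$ have the Beta$(\alpha,2-\alpha)$ law. For $y>0$ put
$$\rho_v(y)=\{yEg_v(By)\}''=E\{2Bg_v'(By)+yB^2g_v''(By)\},$$
and let $\rho_v=0$ on $(-\infty,0]$. Then
$$y^{\alpha-1}g_v(y)=y^{\alpha-1}+\Gamma(\alpha)\,\mathcal I^\alpha\rho_v(y),$$
because the injective operator $\mathcal I^{2-\alpha}$ maps both sides to $\Gamma(\alpha)yEg_v(By)$. Thus, on $J$,
$$e^U\mathcal K\nu=\Gamma(\alpha+1)\,\mathcal I^\alpha(N+\mathcal RN),\qquad\mathcal RN(w)=\int_{-\infty}^wN(v)\rho_v(w-v)\,dv. \tag{4.15}$$

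We show that $\|\mathcal R\|\le1/4$. In this step $C_*$ and $c_*$ denote positive constants depending only on $\alpha$ and $c_0$. Let $v<w\le x_0u$, $y=w-v$ and $z=A(v)y$. For large $k$ we have $|A'|\le\eta A(v)^2$ throughout $J$. By (a), for $0\le y'\le y$,
$$|g_v'(y')|+y|g_v''(y')|\le C_*\eta A(v)(1+z)^3g_v(y').$$
For large $k$, each of the ratios $\chi(v/s)/\chi((v+y')/s)$, $\Theta'(v)/\Theta'(w)$ and $A(w)/A(v)$ is at most $1+O(y/s)\le1+z$. By (c), (4.13) and (b),
$$\begin{aligned}g_v(y')e^{\Theta(v)-\Theta(w)}&\le(1+z)\,E_\Pi\{e^{-c_2H(y')}\mid\Omega_v\}\,e^{-c_2A(v)(y-y')/2}\\&\le C_*(1+z)\exp(-c_*z^{\alpha\wedge1}).\end{aligned}$$
Also $A(v)\le A(w)$ and $1+A(w)y\le(1+z)^2$. Together these bounds give
$$|\rho_v(y)|\,\frac{\Theta'(v)^\alpha e^{\Theta(v)}}{\Theta'(w)^\alpha e^{\Theta(w)}}\le\frac{C_*\eta A(w)}{\{1+A(w)y\}^2}.$$
Integration over $y$ yields $\|\mathcal R\|\le C_*\eta$. Fix $\eta$ so that this is at most $1/4$.

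*Step 3. The preliminary estimator is a small perturbation.* For a bounded function $f$ of $D$, let
$$Sf(w)=E\{f(D)q(w-W_0);|W_0|\le x_0u\}-q(w)Ef(D).$$
We claim that, uniformly in $w$ and $f$,
$$|(Sf)^{(j)}(w)|\le o(1)\|f\|_\infty\phi_s(w),\qquad j=0,1,2. \tag{4.16}$$
The density $q$ vanishes outside $[-Ms,Ms]$, and $q^{(j)}=O(s^{-1-j})$. For $|w|\le2Ms$, the claim follows from $W_0/s\to0$ in probability.

For $|w|>2Ms$, the left side is at most $O(1/s)\|f\|_\infty P(|w|-Ms\le|W_0|\le x_0u)$. By Lemma 4, this probability is at most $e^{-(|w|/2)^\alpha}+e^{-c_1k}$. That is $o(e^{-w^2/(2s^2)})$ for $|w|\le\epsilon u$, if $\epsilon$ is a small constant. For $|w|>\epsilon u$, the second bound in Lemma 4 gives the same conclusion, since $s=o(u)$. This proves (4.16).

*Step 4. Choosing $\nu$.* Uniformly on $J$,
$$\mathcal I^{2-\alpha}\{(\Theta')^2e^\Theta\}=\{1+o(1)\}(\Theta')^\alpha e^\Theta. \tag{4.17}$$
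To see this, put $b=\Theta'(w)$ and recall that $\Theta'$ is bounded below by a positive constant. By (4.13), $\Theta'(w-y)=b\{1+o(1)\}$ uniformly for $y\le b\sqrt s$. That range gives the stated value by the gamma integral. The remaining range has a relative contribution bounded by a polynomial in $b$ and $s$ times $e^{-b^2\sqrt s/2}$.

Consider the equation
$$\Gamma(\alpha+1)(N+\mathcal RN)=\mathcal I^{2-\alpha}\big[\{e^\Theta-e^US(1-f_\nu)\}''\big]. \tag{4.18}$$
The function $\chi$ is bounded away from zero. So (4.13), (4.14), (4.16) and (4.17) show that the right side is $(\Theta')^\alpha e^\Theta$, plus a fixed function of norm $o(1)$, plus a linear operator of norm $o(1)$ applied to $N$.

By the contraction principle, (4.18) has a solution for large $k$, and
$$\|\Gamma(\alpha+1)N-(\Theta')^\alpha e^\Theta\|\le1/2.$$
Therefore $\nu>0$, and $f_\nu\le1$ by (4.14). The estimator of Step 1 is well defined. Applying $\mathcal I^\alpha$ to (4.18) and using (4.15), we obtain the exact identity
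$$\mathcal K\nu(w)+S(1-f_\nu)(w)=\chi(w/s)\phi_s(w),\qquad w\in J. \tag{4.19}$$

*Step 5. The remaining error.* By (4.12) and (4.19), the density of $W$ on $J$ is
$$\phi_s+\{\pi_0-Ef_\nu(D)\}q+\ell,$$
where $\ell\ge0$ and $\int\ell\le P(|W_0|>x_0u)$. Call a quantity negligible if it is at most $k^{O(1)}e^{-kx_0^2/2}$. Then $\int\ell$ is negligible. So is the mass outside $J$ of the second term in (4.12), which is at most $P(|W_0|>x_0u-Ms)$.

For the first term, let $y\ge x_0u-v$. On $\Omega_v$, conditions (b) and (c) give
$$H(y)\ge(x_0^2u^2-v^2)/(2s^2)+c_2H(y),$$
and $\int_0^\infty y^{\alpha-1}e^{-c_2H(y)}dy=O(1)$. Also $\nu(v)\le C(1+|v|/s)^2\phi_s(v)$. Hence the values $|v|\le x_0u$ contribute a negligible mass outside $J$. The total mass contributed by $v<-x_0u$ is negligible as well.

Both $\phi_s$ and the density of $W$ integrate to one, and $q$ is supported in $J$. It follows that $|\pi_0-Ef_\nu(D)|$ is negligible. Thus
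$$d_{TV}\{\mathcal L(W),N(0,s^2)\}\le k^{O(1)}e^{-kx_0^2/2}. \tag{4.20}$$
Letting $x_0\uparrow x_\alpha$ completes the proof. □

The number $x_\alpha$ is continuous on $(0,1)\cup(1,2)$. For a fixed ratio $x_0/x_\alpha$, all constants above can be chosen uniformly on compact subsets of that set. Letting the ratio tend to one sufficiently slowly, we obtain estimators $T^{(\alpha,k)}$ for which the upper bound in Theorem 2 is uniform on such compact sets.

### 4.4. Proof of Theorem 3

Put $r=\exp\{(k\log n)^{1/2}\}$. Then $r=n^{o(1)}$ and $(\log r)/k\to\infty$, so errors of order $r^{-\epsilon}$, with $\epsilon>0$ fixed, can be ignored.

Set aside $n_0=\lceil n/r\rceil$ observations. Let $Z_i$ be the $i$th largest of them, and let $j=\lceil r^4\rceil$. By (2.3) and Chebyshev's inequality for uniform order statistics, with probability $1-O(1/r)$,
$$\theta-Z_i=\{i/(cn_0)\}^{1/\alpha}\{1+O(r^{-3/2})\},\qquad i=j,2j,4j.$$
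Following Pickands (1975), define $\hat\alpha$, and then an estimator $\hat b$ of $b=(cn)^{-1/\alpha}$, by
$$2^{1/\hat\alpha}=\frac{Z_{2j}-Z_{4j}}{Z_j-Z_{2j}},\qquad\hat b=\frac{Z_j-Z_{2j}}{2^{1/\hat\alpha}-1}\Big(\frac{n_0}{jn}\Big)^{1/\hat\alpha}.$$
Round $\hat\alpha$ to a grid of mesh $r^{-2}$, and replace it by $1$ if $|\hat\alpha-1|\le1/r$. If these quantities are undefined or $\hat\alpha\notin(0,2)$, return the sample maximum.

With probability $1-O(1/r)$ we have $|\hat\alpha-\alpha|+|\hat b/b-1|=O(1/r)$, and $\hat\alpha=1$ if $\alpha=1$. Condition on such values.

Let $m=\lceil r^{1/2}\rceil$, and let $\Gamma_i$ be the arrival times of a unit Poisson process. We make three comparisons in total variation.

First, compare the $m$ largest remaining observations with $(\theta-b\Gamma_i^{1/\alpha})_{i\le m}$. By (2.3), on the set $\Gamma_m\le2m$ their joint densities have ratio
$$1+O\{m(m/n)^{\beta/\alpha}+m^2/n+m/r\}.$$
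The complement has exponentially small probability in $m$, so the distance is $O(r^{-1/2})$. See Reiss (1989, Chapter 5) for sharper bounds of this kind.

Second, replace $(\alpha,b)$ by $(\hat\alpha,\hat b)$. The Fisher information of this vector for $(\alpha,\log b)$ is $O(m\log^2m)$. Its law therefore changes by $O(r^{-1}m^{1/2}\log m)$ in Hellinger distance, and hence in total variation.

Third, divide the $m$ points by $\hat b$. Append below the smallest one a simulated Poisson process with intensity $\hat\alpha(X_{\max}-x)^{\hat\alpha-1}$, where $X_{\max}$ is the largest rescaled point. The exact continuation would use $\theta/\hat b$ in place of $X_{\max}$. When $Y_1\le Y_m/2$, the squared Hellinger distance between the two intensities is $O(Y_1^2Y_m^{\hat\alpha-2})$. Since $\alpha<2$, this step costs $O(m^{-\epsilon})$ for some $\epsilon>0$.

The resulting process is thus within $O(r^{-\epsilon})$, for some $\epsilon>0$, of the Poisson model with exponent $\hat\alpha$ and endpoint $\theta/\hat b$. Apply $T^{(\hat\alpha,k)}$ to it and multiply by $\hat b$. This defines a location equivariant estimator $T_n$.

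By Theorem 2 and the uniformity noted after its proof, the conditional law of $T_n-\theta$ is within
$$\exp[-\{K_\alpha-o(1)\}k]+O(r^{-\epsilon})$$
of $N(0,\hat b^2k^{2/\hat\alpha-1})$. That normal law is within $O(r^{-1}\log k)$ of $N(0,\sigma_n^2)$. Averaging over the observations set aside completes the proof. □
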